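# Simultaneously unbiased sampling for linear regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose we select $k$ rows of a data set, attach a weight to each, and only then observe their responses. For a linear model with $d$ features, volume sampling makes the weighted least squares fit unbiased for every response vector, already when $k=d$. A weighted sample is often used to fit more than one model, however. We ask how large it must be to be unbiased for two.

For $m\ge2$ models with $d_1,\dots,d_m$ features, we show that the worst-case answer is exactly $N=\sum_j d_j(d_j+1)/2$, the size at which every Gram matrix can be reproduced. Even one regression together with the mean response needs $d(d+1)/2+1$ rows. Below this threshold, for fixed $m$ and $k$ at least a constant multiple of $d=\max_j d_j$, the minimax bias is $\Theta\big(d\,(1/k-1/N)\big)$. The lower bound covers every joint distribution of rows and weights. Leveraged volume sampling attains this rate from $k$ of order $d\log d$ up to $k=N/2$. Nested models are a partial exception: $d$ rows make their bias arbitrarily small, but exact unbiasedness together with an accurate fit again requires $\Omega(d^2)$ rows.

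## 1 Introduction

Consider a data set in which the features of all $n$ points are known, while responses are costly. We choose a few points, give them weights, collect their responses, and use the result in place of the full data. Coresets and surveys are used in this way. Several models are typically fitted to the same weighted sample, for instance a regression, the same regression with some features removed, and the plain mean.

If we only want each fit to have nearly optimal loss, extra models are cheap. It suffices to sample by the leverage scores of all the features together [8]. If we want to average fits from independent samples, we also need unbiasedness, because averaging does not reduce bias. For one model this is cheap as well. Volume sampling is unbiased with $d$ rows [4], and the *leveraged volume sampling* of Dereziński, Warmuth and Hsu [5] adds a $1+\epsilon$ loss guarantee with $O(d\log d+d/\epsilon)$ rows. They also showed that every positive rescaling of the rows has a matching unbiased distribution. With so much freedom in the weights, one might expect that a second model can be accommodated too.

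We show that it cannot. We construct pairs of designs with $N=d_1(d_1+1)/2+d_2(d_2+1)/2$ rows on which an unbiased sample must keep every row, whereas Carathéodory's theorem shows that $N$ rows always suffice. The obstruction is quantitative. With $k\le N/2$ rows, one of the two models has bias $\Omega(d/k)$. For some response vector, an average of arbitrarily many fits then has loss $1+\Omega(d^2/k^2)$ times the optimum.

These bounds concern a *shared* weight vector. A learner who may reweight the rows for each model can simply draw one volume sample per model.

**Related work.** The unbiasedness of volume sampling [4] rests on a classical formula that writes a least squares solution as an average of interpolants [2]. It was extended to rescaled samples in [5], and to random designs with expected loss bounds in [6]. All of these results treat one design matrix at a time.

The closest lower bound we know is due to Niu, Garg, Dereziński and Liao [13]. In our normalization, they exhibit an i.i.d. approximate leverage score scheme with bias $\Omega(d/k)$. They also show that a model-dependent reweighting lowers the bias to $\widetilde O((d/k)^{3/2})$, conditionally on a likely event. Our lower bound applies to all schemes, so no such correction can serve two models. For i.i.d. leverage score sampling, upper bounds of order $\widetilde O(d/k)$ appear in [16].

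Reproducing moments by Carathéodory's theorem is standard in balanced survey sampling [7] and in exact least squares coresets [12]. Unbiasedness is a much weaker requirement, as the case of one model shows. A selector who sees the responses can recover the optimum of one model with $2d$ weighted rows [9], and [17] studies the vector-valued version. Here the responses are hidden.

**Outline and contributions.** Section 2 defines the problem and states the exact threshold and the minimax bias. Section 3 proves the lower bound, which is our main contribution. Section 4 shows that leveraged volume sampling has optimal bias in its submodels, and then treats nested models. Section 5 concludes with open problems.

## 2 One sample for several regressions

### 2.1 Setting

A *design* is a matrix $X\in\mathbb R^{n\times d}$ of rank $d$. For a response vector $y\in\mathbb R^n$, let $L(w)=\|Xw-y\|^2$ and let $w^*$ be its minimizer. When several designs share the same $n$ rows, we assume that no row is zero in all of them.

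A *weighted sample of size $k$* is a random vector $s\in\mathbb R^n_{\ge0}$ with at most $k$ nonzero entries. Its distribution may depend on the designs in any way, but not on $y$. With $Q=\operatorname{diag}(s)$, the fit and its hat matrix are
$$\hat w=(X^\top QX)^{-1}X^\top Qy,\qquad H_X(s)=X(X^\top QX)^{-1}X^\top Q .$$
Let $P_X=H_X(\mathbf 1)$ be the orthogonal projection onto the columns of $X$. Using the spectral norm, define
$$\operatorname{bias}(X)=\big\|\mathbb E[H_X(s)]-P_X\big\| .$$
Since $H_X(s)-P_X$ annihilates the columns of $X$, $\operatorname{bias}(X)^2$ is the least $\epsilon$ such that $L(\mathbb E\hat w)\le(1+\epsilon)L(w^*)$ for all $y$. If $X^\top QX$ is singular with positive probability, we set $\operatorname{bias}(X)=\infty$. In that case even the minimum norm fit is biased for some $y$ with $L(w^*)=0$.

### 2.2 Two ways to be unbiased

Let $X_T$ and $I_T$ consist of the rows of $X$ and of $I$ indexed by $T$. The formula of [2] reads
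$$H_X(s)=\sum_{|T|=d,\ \det X_T\ne0}\frac{\det(X_T)^2\prod_{i\in T}s_i}{\det(X^\top QX)}\;XX_T^{-1}I_T, \tag{1}$$
where the coefficients sum to one. In particular $H_X(s)$ is bounded, so its expectation exists. Taking $s=\mathbf 1$ shows that *volume sampling*, which draws $T$ with probability proportional to $\det(X_T)^2$, is unbiased for $X$.

The second way is standard and works for any designs $X_j\in\mathbb R^{n\times d_j}$, $j=1,\dots,m$. Put
$$N=\sum_{j=1}^m\frac{d_j(d_j+1)}2 .$$

**Proposition 1.** *There is a weighted sample of size $N$ such that $\mathbb E s=\mathbf 1$ and, always, $X_j^\top QX_j=X_j^\top X_j$ for all $j$. It is unbiased for every $X_j$.*

**Proof.** These $N$ linear equations cut out a bounded polytope in $\mathbb R^n_{\ge0}$, whose vertices have at most $N$ nonzero entries. Write $\mathbf 1$ as a convex combination of vertices, and draw a vertex accordingly. Each $H_{X_j}(s)$ is linear in $s$ on the polytope. ∎

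### 2.3 The price of a second model

As soon as $m\ge2$, Proposition 1 cannot be improved by a single row.

**Theorem 2.** *Let $m\ge2$, $d_1,\dots,d_m\ge1$ and $d=\max_jd_j$. There are constants $c,C>0$, depending only on $m$, with the following properties.*

*(a) There are designs $X_j\in\mathbb R^{N\times d_j}$ for which every weighted sample of size $k<N$ has*
$$\max_j\operatorname{bias}(X_j)\ \ge\ c\,d\Big(\frac1k-\frac1N\Big).$$

*(b) For any $n$, any designs $X_j\in\mathbb R^{n\times d_j}$ and any $Cd\le k<N$, some weighted sample of size $k$ has*
$$\max_j\operatorname{bias}(X_j)\ \le\ C\,d\Big(\frac1k-\frac1N\Big).$$

We prove (a) in Section 3 and (b) in Appendix A. The second model can be as simple as the column $\mathbf 1$, whose fit is the weighted mean of the responses.

**Corollary 3.** *For every $d$ there is a design $X$ with $d$ columns such that the bound of Theorem 2(a) holds for the pair $(X,\mathbf 1)$, with $N=d(d+1)/2+1$.*

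**Proof.** Take $(d_1,d_2)=(d,1)$ in the construction of Section 3. The entries $z_i$ of $X_2$ are positive and have rational squares. Choose integers $n_i\propto z_i^2$, and replace row $i$ of both designs by $n_i$ copies scaled by $1/\sqrt{n_i}$. The second design becomes a constant column.

This operation multiplies both designs by a matrix $E$ with $E^\top E=I$. Given weights $\tilde s$ on the copies, let $s_i$ be their average over the copies of row $i$. Then $s$ has no more nonzero entries than $\tilde s$, and $E^\top H_{EX_j}(\tilde s)E=H_{X_j}(s)$. So the bias of $\tilde s$ is at least that of $s$. ∎

The theorem also applies to a single regression whose examples each carry two equations and one weight. If example $i$ consists of the rows $(x_i,0)$ and $(0,z_i)$, then $d+1$ parameters require $d(d+1)/2+1$ examples. Thus volume sampling has no analogue of subquadratic size for blocks of two rows.

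## 3 Interlocked designs

We build the designs from complete graphs. Let $\tau=10^{-4}$ (we do not optimize constants). The $N$ rows are split into blocks $R_1,\dots,R_m$. Block $R_j$ has one row for each vertex and each edge of the complete graph on $[d_j]$. With $\zeta_j=1-\tau/d_j$, give each row of $R_j$ the *mass*
$$\mu_i=\frac{1-\tau}{\zeta_jd_j}\quad\text{(vertex rows)},\qquad \mu_i=\frac{2\tau}{\zeta_jd_j^2}\quad\text{(edge rows)}.$$
The masses in each block sum to one. Let $a_j=\mathbf 1/\sqrt{d_j}\in\mathbb R^{d_j}$. Row $i$ of $X_j$ is
$$\begin{cases}\sqrt5\,e_v&\text{if $i$ is the vertex $v$ of $R_j$},\\ (e_u-e_v)/\sqrt{d_j}&\text{if $i$ is the edge $uv$ of $R_j$},\\ \sqrt{\mu_i/(m-1)}\;a_j&\text{if } i\notin R_j.\end{cases}$$
Then $X_j^\top X_j=5I+(I-a_ja_j^\top)+a_ja_j^\top=6I$.

For weights $s$, define
$$\sigma_j=\sum_{i\in R_j}\mu_is_i,\qquad \sigma_{-j}=\frac1{m-1}\sum_{l\ne j}\sigma_l,\qquad t_j=\frac{\sigma_j}{\sigma_{-j}}\in[0,\infty].$$
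In model $j$, all the other blocks act as a single row $a_j$ of weight $\sigma_{-j}$.

We track two linear functionals of $H=H_{X_j}(s)$. The first is the leverage of this merged row,
$$\omega_j=\sigma_{-j}\,a_j^\top(X_j^\top QX_j)^{-1}a_j=f^\top Hf,$$
where $f$ is the unit vector with entries $\sqrt{\mu_i/(m-1)}$ outside $R_j$ and zero on $R_j$. The second, $\lambda_j\ge0$, is the average of $H_{ii}$ over the vertex rows of $R_j$. At $s=\mathbf 1$ they equal $1/6$ and $5/6$. Hence
$$F_j=\tfrac{36}5\Big[\big(\omega_j-\tfrac16\big)+\tau\big(\lambda_j-\tfrac56\big)\Big]\qquad\text{satisfies}\qquad |\mathbb E F_j|\le 8\,\zeta_j\operatorname{bias}(X_j). \tag{2}$$

We will show that $\sum_jF_j/\zeta_j$ is positive for *every* weight vector that omits a row, so that no randomization can bring its mean to zero. Informally, the $\omega_j$ force the block totals to agree and the vertex weights to be equal. Once these are fixed, the convexity of the matrix inverse in $\lambda_j$ fixes the edge weights.

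Let $M(t)=2(t-1)/(t+1)$, with $M(\infty)=2$.

**Lemma 4.** *There is an absolute constant $c>0$ such that, whenever $X_j^\top QX_j$ is invertible, the quantity $\Phi_j=F_j+\zeta_jM(t_j)$ satisfies:*

*(i) $\Phi_j\ge c\,\nu_j/d_j^3$, where $\nu_j\ge0$ is the number of rows of $R_j$ with weight zero;*

*(ii) $\Phi_j\ge c\,d_j/k$, if at most $k$ rows of $R_j$ have positive weight and $d_j\le k\le d_j^2/64$.*

### 3.1 Proof of Theorem 2(a)

We may assume that all biases are finite, so $k\ge d$. Since $m\ge2$,
$$M(t)=(t-1)-\frac{(t-1)^2}{t+1}\le(t-1)-\frac{(t-1)^2}{t+m-1}=\frac{m(t-1)}{t+m-1}.$$
Thus $M(t_j)\le m(\sigma_j-\sigma_{-j})/\sum_l\sigma_l$, which also holds when $t_j=\infty$. These upper bounds sum to zero over $j$. Using $\Phi_j\ge0$, $\zeta_j\le1$ and (2), we get
$$\mathbb E\sum_j\Phi_j\le\mathbb E\sum_j\frac{\Phi_j}{\zeta_j}\le\mathbb E\sum_j\frac{F_j}{\zeta_j}\le8m\max_j\operatorname{bias}(X_j).$$

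If $k\le d^2/64$, then Lemma 4(ii), applied to a largest block, shows that the left side is at least $cd/k$. Otherwise we use Lemma 4(i) and $\sum_j\nu_j\ge N-k$. Since now $kN\ge d^4/128$, the left side is at least
$$\frac{c(N-k)}{d^3}\ge\frac c{128}\,d\Big(\frac1k-\frac1N\Big).\qquad∎$$

### 3.2 Proof of Lemma 4

We drop the index $j$, so in this subsection $d$ means $d_j$. Both claims hold whenever $\Phi\ge\tau$, because $\nu\le d^3$, and $d\le k$ in (ii). If $\sigma_{-j}=0$, then $\Phi\ge-\frac65-6\tau+2\zeta\ge\tau$. Otherwise we rescale $s$ so that $\sigma_{-j}=1$, which does not change $\Phi$.

Let $g_v$ be the vertex weights and $s_{uv}$ the edge weights. Put
$$h_v=\frac1d\Big(1+\sum_{u\ne v}s_{uv}\Big),\qquad b_v=1+5g_v+2h_v .$$
A bar denotes an average over $v$. The weighted Gram matrix is
$$A=5\operatorname{diag}(g)+aa^\top+\frac1d\sum_{u<v}s_{uv}(e_u-e_v)(e_u-e_v)^\top .$$
It has entries $A_{vv}=5g_v+h_v$ and $A_{uv}=(1-s_{uv})/d$. Also $A\preceq\operatorname{diag}(b)$, since a graph Laplacian is at most twice its diagonal. The definition of the masses gives
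$$\zeta t=(1-\tau)\bar g+\tau(\bar h-1/d),\qquad \zeta(t-1)=(1-\tau)(\bar g-1)+\tau(\bar h-1), \tag{3}$$
and $\bar h\ge1/d$. We measure the distance from $s=\mathbf 1$ by
$$\Gamma=\frac1d\sum_v\frac{(g_v-1)^2}{b_v},\qquad \Xi=\frac1d\sum_v\frac{(h_v-1)^2}{b_v},\qquad \Delta=\frac1{d^3}\sum_v\sum_{u\ne v}\frac{g_v(1-s_{uv})^2}{A_{vv}^2\,b_u}.$$
We will use the identity
$$x^\top A^{-1}x=2x^\top z-z^\top Az+(x-Az)^\top A^{-1}(x-Az). \tag{4}$$

**Step 1: the merged row.** We have $Aa=a+5g/\sqrt d$ and $a^\top Aa=1+5\bar g$. Taking $x=a$ and $z=a/6$ in (4) gives
$$\tfrac{36}5\big(\omega-\tfrac16\big)=-(\bar g-1)+5\Psi,\qquad\text{where}\quad \Psi=\tfrac1d(g-\mathbf 1)^\top A^{-1}(g-\mathbf 1). \tag{5}$$
By Cauchy–Schwarz and by $A\preceq\operatorname{diag}(b)$, respectively,
$$\Psi\ge\frac{(\bar g-1)^2}{1+5\bar g},\qquad \Psi\ge\Gamma. \tag{6}$$

**Step 2: the vertex rows.** Taking $x=e_v$ and $z=e_v/A_{vv}$ in (4) gives
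$$(A^{-1})_{vv}\ge\frac1{A_{vv}}+\sum_{u\ne v}\frac{A_{uv}^2}{A_{vv}^2\,b_u}.$$
Since $H_{vv}=5g_v(A^{-1})_{vv}$, it follows that
$$\tfrac{36}5\big(\lambda-\tfrac56\big)\ge\frac1d\sum_v\frac{6(g_v-h_v)}{5g_v+h_v}+36\Delta .$$
For one vertex, write $\gamma=g_v-1$ and $\xi=h_v-1$. We claim that
$$\frac{6(g_v-h_v)}{5g_v+h_v}-(g_v-h_v)=\frac{\xi^2+4\gamma\xi-5\gamma^2}{A_{vv}}\ \ge\ \frac{\xi^2/2-39\gamma^2}{b_v}.$$
If $A_{vv}\ge1$, this follows from $4\gamma\xi\ge-\xi^2/2-8\gamma^2$ and $A_{vv}\le b_v\le3A_{vv}$. If $A_{vv}<1$, then $g_v<1/5$, $|\xi|\le1$ and $b_v<3$. In that case the left side is at least $-6-\frac15$, and the right side is below $-8$.

Combining this with (3), (5) and $M(t)=(t-1)-(t-1)^2/(t+1)$, the linear terms cancel and we obtain
$$\Phi\ \ge\ 5\Psi+\tau\big(\tfrac12\Xi-39\Gamma+36\Delta\big)-\zeta\,\frac{(t-1)^2}{t+1}. \tag{7}$$

**Step 3: large weights.** Suppose that $\bar g>2$ or $\tau\bar h>1/100$. From (5), (6), $\lambda\ge0$ and $|M|\le2$,
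$$\Phi\ \ge\ -\frac{6(\bar g-1)}{1+5\bar g}+M(t)-8\tau\ =\ \frac{4(\bar g-1)^2}{(1+\bar g)(1+5\bar g)}+M(t)-M(\bar g)-8\tau .$$
Here $M$ is increasing, and $M(t)-M(x)=4(t-x)/((1+t)(1+x))$.

If $\bar g>2$, the first term on the right is at least $4/33$. Moreover $t\ge(1-\tau)\bar g$ gives $M(t)-M(\bar g)\ge-4\tau$.

If $\bar g\le2$ and $\tau\bar h>1/100$, then (3) gives $t\ge\bar g+1/200$. Hence $M(t)-M(\bar g)\ge1/500$.

In both cases $\Phi\ge\tau$, and we are done.

**Step 4: moderate weights.** From now on, $\bar g\le2$ and $\tau\bar h\le1/100$. By (3), $\zeta(t+1)\ge(1-\tau)(\bar g+1)$. Using $(x+y)^2\le\frac65x^2+6y^2$,
$$\zeta\frac{(t-1)^2}{t+1}\le\frac65\,\frac{(\bar g-1)^2}{\bar g+1}+7\tau^2(\bar h-1)^2\le\frac{22}5\Psi+\frac\tau4\,\Xi .$$
The last step uses (6) and the Cauchy–Schwarz bound $(\bar h-1)^2\le\bar b\,\Xi\le(11+2\bar h)\Xi$. Substituting in (7) and using $\Psi\ge\Gamma$,
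$$\Phi\ \ge\ \tfrac\tau4\,(\Gamma+\Xi+\Delta). \tag{8}$$

**Step 5: counting rows.** Let $\rho_v=\max\{|g_v-1|,|h_v-1|\}$. Call a vertex *good* if $\rho_v\le1/2$, and *bad* otherwise. Call an edge good if both of its ends are good.

A bad vertex has $b_v\le23\rho_v$ and $1+h_v\le5\rho_v$, so it contributes at least $(1+h_v)/(115d)$ to $\Gamma+\Xi$. A good vertex has $g_v\ge1/2$ and $A_{vv}\le b_v\le12$. Thus (8) gives, for an absolute constant $C_0$,
$$\sum_{v\text{ bad}}(1+h_v)\le C_0\,d\,\Phi,\qquad\sum_{uv\text{ good}}(1-s_{uv})^2\le C_0\,d^3\,\Phi. \tag{9}$$

A row of weight zero is a bad vertex, an edge at a bad vertex, or a good edge with $s_{uv}=0$. Each bad vertex accounts for at most $d$ such rows. So $\nu\le C_0d^2\Phi+C_0d^3\Phi$, which proves (i).

In (ii) we have $d\ge64$. If the first sum in (9) exceeds $d/8$, then $\Phi\ge1/(8C_0)$ and we are done. Otherwise at least $7d/8$ vertices are good, each with weighted degree $dh_v-1\ge0.48\,d$. The weighted degrees of the bad vertices sum to at most $d^2/8$. Hence the good edges have total weight at least $\frac12(0.42-0.125)d^2\ge d^2/8$.

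At most $k$ good edges have positive weight, and over these $\sum(s_{uv}-1)\ge d^2/8-k\ge d^2/16$. By Cauchy–Schwarz, the second sum in (9) is at least $d^4/(256k)$. This proves (ii). ∎

## 4 Leveraged volume sampling: optimal bias in submodels

Let $U\in\mathbb R^{n\times D}$ have orthonormal columns and nonzero rows $u_i$. A *submodel* is a design whose columns lie in the column span of $U$. With $q_i=\|u_i\|^2/D$, leveraged volume sampling [5] draws a sequence $\pi\in[n]^k$ and weights $s$ according to
$$\Pr(\pi)\propto\det(U^\top QU)\prod_{t=1}^kq_{\pi_t},\qquad s=\frac1k\sum_{t=1}^k\frac{e_{\pi_t}}{q_{\pi_t}} .$$
It is unbiased for $U$. We now bound its bias in all submodels at once.

**Theorem 5.** *There is an absolute constant $C$ such that, for $D\ge2$ and $k\ge64D\ln D$, leveraged volume sampling has $\operatorname{bias}(X)\le CD/k$ for every submodel $X$.*

Apply this with $U$ spanning two given designs. By Theorem 2(a), no weighted sample improves the worst-case bias by more than a constant factor while $k\le N/2$.

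The proof uses the matrix multiplication and subspace embedding properties from which [5] derive their loss bound. The next lemma turns these into a bound on the bias.

**Lemma 6.** *Suppose that $\mathbb Es=\mathbf 1$ and that $\mathbb E\|U^\top(Q-I)r\|^2\le\theta\|r\|^2$ for all $r$. Let $\mathcal E$ be an event of probability at least $1-\delta$ on which $U^\top QU\succeq\alpha I$, where $\alpha>0$. Then every submodel $X$ satisfies*
$$\big\|\mathbb E[(H_X(s)-P_X)\mathbf 1_{\mathcal E}]\big\|\le\theta/\alpha+\sqrt{\theta\delta}.$$

**Proof.** Let $V$ be an orthonormal basis for the columns of $X$, so that $\|V^\top x\|\le\|U^\top x\|$ for all $x$. It suffices to consider unit vectors $r$ with $V^\top r=0$. Put $G=V^\top QV$ and $z=V^\top(Q-I)r$. Then
$$(H_X(s)-P_X)r=VG^{-1}z,\qquad G^{-1}z=z+(I-G)G^{-1}z .$$
Since $\mathbb Ez=0$, we have $\|\mathbb E[z\mathbf 1_{\mathcal E}]\|=\|\mathbb E[z\mathbf 1_{\mathcal E^c}]\|\le\sqrt{\theta\delta}$. For a unit vector $x$, the vector $(G-I)x=V^\top(Q-I)Vx$ has second moment at most $\theta$. So Cauchy–Schwarz gives $|\mathbb E[x^\top(I-G)G^{-1}z\,\mathbf 1_{\mathcal E}]|\le\theta/\alpha$. ∎

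**Proof of Theorem 5.** We use three results of [5], namely Proposition 5, Theorem 8 and Theorem 4 there:
$$\mathbb Es=\mathbf 1,\qquad \mathbb E\|U^\top(Q-I)r\|^2\le\frac{2D}k\|r\|^2,\qquad \mathbb E\big[(U^\top QU)^{-1}\big]\preceq\frac k{k-D+1}\,I\preceq2I .$$
Let $\mathcal E$ be the event $U^\top QU\succeq I/4$. By the Cauchy–Binet formula, $\Pr(\pi)$ is proportional to $\sum_T\det(U_{\pi_T})^2\prod_{t\notin T}q_{\pi_t}$, summed over $T\subseteq[k]$ with $|T|=D$. So $\pi$ is a mixture over $T$ in which the entries outside $T$ are i.i.d. from $q$ and independent of the rest (see also [6]).

Given $T$ and any one entry $\pi_t$, at least $k/2$ i.i.d. entries remain. Each adds to $U^\top QU$ a positive semidefinite term of norm $D/k$ and mean $I/k$. The matrix Chernoff bound [15] states that a sum of independent $D\times D$ positive semidefinite terms of norm at most $B$, with total mean $\succeq\mu I$, fails to be $\succeq\frac\mu2I$ with probability at most $De^{-\mu/(8B)}$. Hence
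$$\Pr(\mathcal E^c\mid\pi_t)\le\delta:=De^{-k/(16D)},\qquad\text{and so}\qquad\mathbb E[s_i\mathbf 1_{\mathcal E^c}]\le\delta\ \text{ for all } i .$$
For a unit vector $r$ orthogonal to the columns of $X$, we have $\|H_X(s)r\|^2\le\operatorname{tr}\big((U^\top QU)^{-1}\big)\,r^\top Qr$. By Cauchy–Schwarz, the event $\mathcal E^c$ therefore contributes at most $\sqrt{2D\delta}$ to the bias. With Lemma 6,
$$\operatorname{bias}(X)\le\frac{8D}k+2\sqrt{2D\delta}\le\frac{8D}k+2\sqrt2\,e^{-k/(64D)}=O(D/k).\qquad∎$$

Exact unbiasedness in *all* submodels is expensive for almost every design, and not only in the worst case.

**Proposition 7.** *Let $n\ge d(d+1)/2$. For Lebesgue almost every $X\in\mathbb R^{n\times d}$, a weighted sample that is unbiased for $X$ and for every one-column design in its span has size at least $d(d+1)/2$.*

**Proof.** Let $U$ be an orthonormal basis for the columns of $X$, and let $A=U^\top QU$. The $i$-th diagonal entries of the hat matrices of $X$ and of the column $Uu_i$ are, respectively,
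$$s_i\,u_i^\top A^{-1}u_i\ \ge\ s_i\|u_i\|^4/(u_i^\top Au_i).$$
Both must have mean $\|u_i\|^2$, so equality holds almost surely. By the equality case of Cauchy–Schwarz, every sampled $u_i$ is an eigenvector of $A$. For generic $X$ no two $u_i$ are orthogonal, so these eigenvalues coincide. The sampled rows span $\mathbb R^d$, so $X^\top QX$ is a positive multiple of $X^\top X$. For generic $X$, the matrix $X^\top X$ is not in the span of fewer than $d(d+1)/2$ of the matrices $x_ix_i^\top$, as one sees by varying a row outside the given subset. ∎

### 4.1 Nested models

The designs of Section 3 are not nested, and this is necessary. The following is a short consequence of a theorem of Lyons.

**Proposition 8.** *Let $X_j$ consist of the first $j$ columns of a design $X\in\mathbb R^{n\times d}$. For every $\eta>0$ there is a weighted sample of size $d$ with $\operatorname{bias}(X)=0$ and $\operatorname{bias}(X_j)\le\eta$ for all $j$.*

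**Proof.** Lyons [11, Section 6] proved that the determinantal measure of a subspace of $\mathbb R^n$ is stochastically dominated by that of any larger subspace. These measures are the volume sampling distributions. So there is a random chain $T_1\subset\dots\subset T_d$ in which each $T_j$ is a size $j$ volume sample for $X_j$.

Give weight $x^j$ to the row that enters at step $j$, and let $x\to0$. Among the $j$-element subsets of $T_d$, the set $T_j$ has the strictly smallest power of $x$ in (1), and its determinant is nonzero. Hence $H_{X_j}(s)$ tends to the interpolation matrix of $T_j$, whose mean is $P_{X_j}$. For $j=d$, the two matrices are equal for every $x>0$. ∎

These weights are extremely uneven, and each model essentially interpolates. If we ask for both guarantees of [5], exact unbiasedness and nearly optimal loss, then the quadratic cost returns for a single submodel (proof in Appendix B).

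**Theorem 9.** *Let $p\ge2$ and $d=2p-1$. There is a design $X$ with $d$ columns, whose first $p$ columns form $X'$, with the following property. Take any weighted sample of size $k$ such that, for every $y$, the fit in model $X'$ has $L(\hat w)\le\frac54L(w^*)$ with probability at least $3/4$.*

*(a) If the sample is unbiased for both $X$ and $X'$, then $k\ge3d^2/16$.*

*(b) Let $U$ be an orthonormal basis for the columns of $X$. If $k\le p^2/8$ and $U^\top QU$ has condition number at most $\kappa$ with probability at least $3/4$, then $\operatorname{bias}(X)+\operatorname{bias}(X')\ge c\,d/(\kappa k)$ for an absolute constant $c>0$.*

Part (a) is tight up to a constant. For the sample of Proposition 1, the excess loss of a model with residual $r=y-Xw^*$ is at most $r^\top Qr$, which has mean $L(w^*)$. Averaging $16$ independent weight vectors preserves the Gram matrices and divides the expected excess loss by $16$. Markov's inequality then gives the required accuracy with $O(d^2)$ rows.

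## 5 Conclusion

One weighted sample can be unbiased for one regression with $d$ rows. For two or more regressions, the worst case requires exactly as many rows as Carathéodory's theorem provides. Below that size the minimax bias is of order $d(1/k-1/N)$, and leveraged volume sampling attains it over most of the range.

Two questions remain. The first is whether Theorem 9(b) holds, for some design, under the loss guarantee alone. The second is to find the threshold for a given pair of designs. Our hard instances differ in all their features, and we do not know the answer for two models that share all but one feature each.

## A Proof of Theorem 2(b)

In both cases below, we build a sample that satisfies Lemma 6 and then condition it on $\mathcal E$. If $\delta\le1/2$, the conditioned sample has bias at most $2(\theta/\alpha+\sqrt{\theta\delta})$ in every submodel.

### A.1 The case $k\le63N/64$

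Here it suffices to obtain bias $O(md/k)$. We randomize the lower barrier argument of [1], an approach that goes back to [10] and was used for regression in [3, 18]. Let $U\in\mathbb R^{n\times D}$, with $D\le md$, be an orthonormal basis for the span of all the designs. We may assume $k\ge64D$.

Start from $A=0$ and $\ell=-D$. We maintain that $Y=(A-\ell I)^{-1}$ is positive definite with $\operatorname{tr}Y\le1$. Then $Z=(A-(\ell+\frac14)I)^{-1}$ satisfies $Y\preceq Z\preceq\frac43Y$, and $\operatorname{tr}Z-\operatorname{tr}Y=\frac14\operatorname{tr}(YZ)\le\frac14\operatorname{tr}Z^2$. Therefore the numbers
$$\psi_i=\frac{u_i^\top Z^2u_i}{\operatorname{tr}Z-\operatorname{tr}Y}-u_i^\top Zu_i$$
sum to at least $4-\frac43$. Their positive parts $\psi_i^+$ thus sum to some $\Lambda\ge2$.

In one step, draw a row $i$ with probability
$$p_i=\frac{\psi_i^+}{2\Lambda}+\frac{\|u_i\|^2}{2D},$$
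and add $u_iu_i^\top/p_i$ to $A$. If $p_i\le\psi_i$, also raise $\ell$ by $1/4$. In that case the Sherman–Morrison formula gives the new trace
$$\operatorname{tr}Z-\frac{u_i^\top Z^2u_i}{p_i+u_i^\top Zu_i}\le\operatorname{tr}Y .$$
If $\ell$ is not raised, the trace can only decrease. So the invariant is preserved.

Every row with $\psi_i\ge\|u_i\|^2/D$ has $p_i\le\psi_i$, and the other rows contribute at most $1$ to $\Lambda$. Hence $\ell$ rises with conditional probability at least $(\Lambda-1)/(2\Lambda)\ge1/4$. In $k$ steps it rises at least $k/8$ times, except with probability at most $\delta=e^{-k/32}$. On that event $A\succeq(k/32-D)I\succeq\frac k{64}I$.

Let $s$ be the average of the $k$ vectors $e_i/p_i$, so that $U^\top QU=A/k$. Each of these vectors has conditional mean $\mathbf 1$. By orthogonality of martingale increments and $\|u_i\|^2/p_i\le2D$,
$$\mathbb E\|U^\top(Q-I)r\|^2\le\frac{2D}k\|r\|^2 .$$
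Lemma 6 applies with $\theta=2D/k$, $\alpha=1/64$ and $\delta\le\min\{1/2,\,32/k\}$. The bias is $O(D/k)$.

### A.2 The case $63N/64<k<N$

First draw $s'$ from Proposition 1. If it has $n'\le k$ nonzero entries, return it. Otherwise pass to the instance formed by these $n'$ rows, scaled by $\sqrt{s_i'}$. Let $U$ be an orthonormal basis for the span of its designs. The set $J$ of rows with $\|u_i\|^2\le B:=2md/n'$ has $|J|\ge n'/2$.

Delete a uniformly random set of $n'-k$ rows of $J$. This is a fraction $\phi\le2(N-k)/k\le1/16$ of $J$. Give weight $1/(1-\phi)$ to the remaining rows of $J$, and weight $1$ to the rows outside $J$. These weights $s''$ have mean $\mathbf 1$. On $J$, their covariance is
$$\frac\phi{1-\phi}\,\frac{|J|}{|J|-1}\Big(I-\frac{\mathbf 1\mathbf 1^\top}{|J|}\Big)\preceq4\phi I .$$
So the second moment condition of Lemma 6 holds with $\theta=16md(N-k)/k^2\ge4\phi B$.

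Let $W=\sum u_iu_i^\top$, summed over the deleted rows. Then $\mathbb EW\preceq I/16$. The matrix Chernoff bound without replacement [14, Theorem 2.2] gives, for terms of norm at most $B$ in dimension $D$ with $\mathbb EW\preceq\mu I$,
$$\Pr(\|W\|\ge x)\le D(e\mu/x)^{x/B}\qquad\text{for }x\ge e\mu .$$
Take $x=1/2$ and use $n'\ge d^2/4$. The Gram matrix of $U$ under $s''$ is at least $I-W$, so Lemma 6 applies with $\alpha=1/2$ and $\delta=md\,e^{-d/(16m)}$.

The assumption $Cd\le k<N\le md^2$ forces $d>C/m$. Also $\theta\ge16/(md^3)$. Thus $\delta\le\min\{\theta,1/2\}$ once $C$ is large enough in terms of $m$. The conditioned $s''$ then has bias at most $6\theta$ on the scaled instance.

Return $s_i=s_i's_i''$. Fix one design $X$ and a response vector with residual $r=y-Xw^*$. The scaled instance has the same Gram matrix as the original, optimum $\hat w(s')$, and optimal loss at most $\sum_is_i'r_i^2$. Hence
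$$\big\|X\big(\mathbb E[\hat w(s)\mid s']-\hat w(s')\big)\big\|\le6\theta\Big(\sum_is_i'r_i^2\Big)^{1/2}.$$
Since $\mathbb E\hat w(s')=w^*$ and $\mathbb Es'=\mathbf 1$, taking expectations gives
$$\operatorname{bias}(X)\le6\theta\le100\,md\Big(\frac1k-\frac1N\Big).\qquad∎$$

## B Proof of Theorem 9

Let $v_l=e_l-\mathbf 1/p$ for $l\in[p]$, written in an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^p$. For each group $j\in[p]$, the design $X$ has one *center* row $(e_j,0)$ and $p$ *cell* rows $(e_j,v_l)/\sqrt p$. Then $X^\top X=\operatorname{diag}(2I_p,I_{p-1})$. Each center has leverage $1/2$ in both $X$ and $X'$. We may assume that both biases are finite.

Let $\alpha_j$ be the weight of center $j$, and let $s_{jl}$ be the weights of its cells, $k_j$ of which are positive. Put
$$\beta_j=\frac1p\sum_ls_{jl},\qquad z_j=\frac1p\sum_ls_{jl}v_l,\qquad\rho_j=\frac{\alpha_j}{\alpha_j+\beta_j}.$$
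When $\beta_j>0$, Cauchy–Schwarz gives
$$\|z_j\|^2=\frac1{p^2}\sum_ls_{jl}^2-\frac{\beta_j^2}p\ \ge\ \beta_j^2\Big(\frac1{k_j}-\frac1p\Big). \tag{10}$$
The upper left block of $X^\top QX$ is $\operatorname{diag}(\alpha+\beta)$. Let $K\succ0$ be its Schur complement. By block inversion, the diagonal entries of $H_X(s)$ and $H_{X'}(s)$ at center $j$ differ by
$$\Delta_j=\frac{\alpha_j\,z_j^\top K^{-1}z_j}{(\alpha_j+\beta_j)^2}\ge0,\qquad\text{and}\qquad\mathbb E\Delta_j\le\operatorname{bias}(X)+\operatorname{bias}(X'). \tag{11}$$

Let $y$ be the indicator of center $j$. In model $X'$ we have $L(w^*)=1/2$ and $L(\hat w)-L(w^*)=2(\rho_j-\frac12)^2$. So the hypothesis implies that $\rho_j\in[\frac14,\frac34]$ with probability at least $3/4$.

**Part (a).** By (11), $\Delta_j=0$ almost surely. When $\rho_j\in[\frac14,\frac34]$, both $\alpha_j$ and $\beta_j$ are positive. Then $z_j=0$, and (10) gives $k_j=p$. Each group is therefore sampled in full with probability at least $3/4$. Hence $k\ge\frac34p(p+1)\ge3d^2/16$.

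**Part (b).** Pick $j$ uniformly at random, independently of $s$. By Markov's inequality, $k_j\le4k/p$ with probability at least $3/4$. So with probability at least $1/4$, three things hold together: $k_j\le4k/p$, $\rho_j\in[\frac14,\frac34]$, and the condition number bound.

On this event, rescale $s$ so that $X^\top X\preceq X^\top QX\preceq\kappa X^\top X$, which does not change $\Delta_j$. Then $\alpha_j+\beta_j\ge2$ and $K\preceq\kappa I$. By (10) and $k\le p^2/8$,
$$\Delta_j\ge\frac2\kappa\,\rho_j(1-\rho_j)^2\Big(\frac p{4k}-\frac1p\Big)\ge\frac2\kappa\cdot\frac3{64}\cdot\frac p{8k}.$$
Averaging over $j$ and $s$, and using (11), we obtain $\operatorname{bias}(X)+\operatorname{bias}(X')\ge3p/(1024\,\kappa k)$. ∎
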